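# The Limits of Score Maximization in Election Control through Social Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can change the margin of victory of a target candidate by seeding a message in a social network of voters. Corò, Cruciani, D'Angelo, and Ponziani modeled this with the *Linear Threshold Ranking* (LTR). For the greedy algorithm that optimizes the target's score, they gave ratios $\frac13(1-1/e)\approx0.211$ in the constructive scenario and $\frac12(1-1/e)\approx0.316$ in the destructive one. We study how far this approach can go.

We compute the exact worst-case ratio of the greedy algorithm for every budget. It is the same in both scenarios, and its infimum is $1-\Omega\approx0.433$, where $\Omega e^{\Omega}=1$.

No algorithm that ignores how voters rank the opponents can beat $1/2$. In the constructive scenario we give such an algorithm with expected ratio $1/2-\varepsilon$ and polynomial running time, so the factor $1-1/e$ disappears. It applies to LTR on acyclic networks, and to the live-edge version of LTR and independent cascades on all networks.

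In the destructive scenario, the approximation threshold for LTR and for independent cascades is $\frac{e-1}{e+1}\approx0.462$, unless $\mathit{NP}=\mathit{RP}$. The hard LTR instances use cycles and small shift rates.

## 1 Introduction

Voters form their opinions partly by talking to each other, so a campaign that reaches a few well-placed people can move many ballots. To judge how exposed an election is, one needs to know how close an efficient attacker can get to the best campaign, and how much the attacker must know about the voters.

Wilder and Vorobeychik [WV18] posed this problem for the plurality rule and the Independent Cascade Model (ICM). The attacker picks $B$ seeds to increase (*constructive* control) or decrease (*destructive* control) the expected margin of a target candidate. Corò et al. [CCDP19, CCDP22] introduced LTR, in which stronger influence moves the target further in a voter's list, and treated all scoring rules. Both works run Greedy on the target's score and obtain the ratios $\frac13(1-1/e)$ and $\frac12(1-1/e)$.

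Later work considered unknown preferences [ACCD19], messages on several candidates [CFGL19], and multi-winner elections [AD20]. We know of no published improvement of the two ratios. As for lower bounds, Corò et al. proved NP-hardness. Influence maximization in the Linear Threshold Model is APX-hard [ST20], even on acyclic networks [LT26].

The algorithms of [WV18, CCDP19] need to know only where each voter ranks the target. We call such algorithms *score-only*. Their analyses lose one factor in maximizing the score and another in passing from score to margin. We show that the two losses do not multiply.

### 1.1 Original Contribution

- We determine the worst-case ratio of Greedy for each budget, in both scenarios. It tends to $1-\Omega\approx0.433$, more than twice the known constructive guarantee. The matching examples work for every nonconstant scoring rule, with at least three candidates in the constructive scenario and four in the destructive one (Theorem 1).
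- We show that no score-only algorithm beats $1/2$, even with unlimited time (Theorem 2). For constructive control we reach $1/2-\varepsilon$ in expectation in polynomial time. This covers LTR on acyclic networks, and the live-edge process of [CCDP19] and ICM on all networks (Theorem 3).
- We give a score-only $(\frac{e-1}{e+1}-\varepsilon)$-approximation on all networks (Theorem 4). Unless $\mathit{NP}=\mathit{RP}$, no polynomial-time algorithm does better for destructive control in ICM, or in LTR with the shift rate in the input. In the same setting, the ratio $1-1/e$ for the LTR score is optimal (Theorem 5).
- We observe that LTR differs from its live-edge version on networks with cycles, and we prove submodularity of the score without that equivalence (Lemma 2).

## 2 Background

### 2.1 Voting Systems

There are $m$ candidates: the target $c_\star$ and its *opponents* $c_1,\dots,c_{m-1}$. Voter $v$ ranks candidate $c$ in position $\pi_v(c)$. A *scoring rule* is a nonincreasing function $f:\{1,\dots,m\}\to\mathbb N$, and the score of $c$ is $\sum_v f(\pi_v(c))$.

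### 2.2 Influence Maximization

The voters are the $n$ nodes of a directed graph $G=(V,E)$ without loops. In the *Linear Threshold Model* (LTM), edges have weights $b_{uv}\ge0$. We write $W_v(U)=\sum_{u\in U}b_{uv}$ and require $W_v(V)\le1$. Each node draws an independent uniform threshold $t_v\in(0,1]$. The seeds $S$ start active, and $v$ becomes active once the active set $U$ satisfies $W_v(U)\ge t_v$.

In the *live-edge graph*, each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $b_{uv}$. The final active set has the same law as the set reachable from $S$ in this graph [KKT15]. In ICM, each edge is instead live independently with a given probability, and the active nodes are those reachable from $S$.

We use three known facts.

- **Subsampling** [FMV11]. If $H$ is submodular and a random set $S'\subseteq S$ contains each element of $S$ with probability $\tau$, then $\mathbf E[H(S')]\ge(1-\tau)H(\emptyset)+\tau H(S)$.
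- **Harris's inequality** [Har60]. Nonnegative nondecreasing functions $Y_1,\dots,Y_k$ of independent bits satisfy $\mathbf E[\prod_j Y_j]\ge\prod_j\mathbf E[Y_j]$.
- **Hardness of coverage** [Fei98]. For each $\delta>0$, given a set system and an integer $B$, it is NP-hard to tell whether some $B$ sets cover every element or any $B$ sets cover at most a fraction $1-1/e+\delta$ of them.

## 3 Linear Threshold Ranking and Election Control

We split each change of a list into single steps, called *transfers*. Let $r=\pi_v(c_\star)$. The transfer $i=(v,j)$ *occurs* if the target moves at least $j$ positions in the list of $v$.

- In the constructive scenario, $1\le j\le r-1$. The transfer moves $w_i=f(r-j)-f(r-j+1)$ points to the target from the opponent $c(i)$ initially in position $r-j$.
- In the destructive scenario, $1\le j\le m-r$. The transfer moves $w_i=f(r+j-1)-f(r+j)$ points from the target to the opponent $c(i)$ initially in position $r+j$.

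Given shift rates $\alpha:\{1,\dots,m\}\to[0,1]$, put $\beta_i=\alpha(r)/j$.

**Definition 1.** The transfer $i=(v,j)$ occurs

1. in **LTR** [CCDP19], if $t_v\le\beta_iW_v(A)$, where $A$ is the final active set of LTM run with the same thresholds;
2. in the *Live-edge Dice Roll* process, **LDR** [CCDP19], if $v$ is reachable from $S$ in the live-edge graph and $s_v\le\beta_i$, where the $s_v$ are independent and uniform in $(0,1]$;
3. in **ICM** [WV18], if $v$ is active and $j=1$.

Let $\ell_c(S)$ be the total weight of the transfers with $c(i)=c$ that occur. The target's score changes by $g(S)=\sum_c\ell_c(S)$. Let $d_c\ge0$ be the initial gap between the best opponent and opponent $c$, so that $\min_cd_c=0$. The change in the margin of victory is

$$\mathrm{MoV}(S)=g(S)+\lambda(S),\qquad \lambda(S)=\begin{cases}\min_c\,(d_c+\ell_c(S))&\text{(constructive)},\\ \max_c\,(\ell_c(S)-d_c)&\text{(destructive)}.\end{cases}$$

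Write $F$, $\Lambda$, and $M=F+\Lambda$ for the expectations of $g$, $\lambda$, and MoV, and let $F(T\mid S)=F(S\cup T)-F(S)$. *Election control* asks to maximize $M(S)$ subject to $|S|\le B$, where $1\le B\le n$. Throughout, $O$ is an optimal set of size $B$, $\mathrm{OPT}=M(O)$, and $F^*=\max_{|S|\le B}F(S)$.

An algorithm is *score-only* if it sees only the weighted network, $f$, $\alpha$, $B$, and the positions $\pi_v(c_\star)$. These data determine $F$. Greedy, which for $B$ rounds adds a node of largest marginal value under $F$, is score-only.

The next lemma reduces guarantees on $M$ to inequalities about $F$.

**Lemma 1.** *In all three processes and both scenarios:*

*(a) $F\le M\le2F$, and $0\le M(T)-M(S)\le2F(T\mid S)$ for $S\subseteq T$.*

*(b) If $0\le\rho\le1$ and $F(S)\ge\rho\,(F(O)+F(O\mid S))-\eta$, then $M(S)\ge\rho\,\mathrm{OPT}-\eta$.*

*Proof.* Fix the randomness. Each $\ell_c$ is nondecreasing in the seed set, and their sum is $g$. Hence $0\le\lambda(T)-\lambda(S)\le g(T)-g(S)$ for $S\subseteq T$. Since $\lambda(\emptyset)=0$, this proves (a).

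It also gives $\Lambda(O)\le\Lambda(S\cup O)\le\Lambda(S)+F(O\mid S)$. Under the hypothesis of (b),
$$M(S)+\eta\ge\rho\,\big(F(O)+F(O\mid S)+\Lambda(S)\big)\ge\rho\,M(O).\qquad\square$$

In LDR and ICM, $F$ is a weighted coverage function, so it is monotone and submodular. Corò et al. derive the same property for LTR from an equivalence with LDR (Theorems 2 and 3 of the arXiv version of [CCDP19]). That argument treats $t_v$ as independent of the final active neighbors of $v$, which fails on cycles.

For example, take two candidates, a rate $\alpha\in(0,1)$, a seed $x$, and the weights
$$b_{xv}=\alpha/2,\qquad b_{vv'}=1,\qquad b_{v'v}=1/2.\tag{1}$$
If $t_v\le\alpha/2$, then $v$ activates $v'$, and the influence returning from $v'$ makes $v$ change its list. This has probability $\alpha/2$ in LTR, whereas $v$ changes its list with probability $\alpha^2/2$ in LDR. Submodularity nevertheless holds.

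**Lemma 2.** *In LTR, $F$ is monotone and submodular on every network.*

*Proof.* Fix a transfer $i=(v,j)$. Let $G^-$ be $G$ without the edges entering $v$; the function $W_v$ still refers to $G$. Let $X$ and $Y$ be the final active sets in $G^-$ from $S$ and from $S\cup\{v\}$, under the same thresholds. Both are independent of $t_v$.

Suppose $v\notin S$. If $t_v>W_v(X)$, then $A=X$, and $i$ does not occur because $\beta_i\le1$. Otherwise $A=Y$. So $i$ occurs exactly when $t_v\le\min\{W_v(X),\beta_iW_v(Y)\}$. If $v\in S$, it occurs exactly when $t_v\le\beta_iW_v(Y)$.

Let $R(\cdot)$ denote reachability in the live-edge graph of $G^-$. The pair $(X,Y)$ has the same law as $(R(S),R(S\cup\{v\}))$, by the argument of [KKT15] run in two stages. Process the active nodes one at a time. When $u$ is processed after a set $P$, each inactive node $z$ becomes active independently with conditional probability $b_{uz}/(1-W_z(P))$, computed in $G^-$. This is true in both models. When no node is left, record the active set, activate $v$, and continue. Therefore
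$$\mathbf P(i\text{ occurs})=\mathbf E\Big[\min\big\{W_v(R(S))+\mathbf 1[v\in S],\ \beta_iW_v(R(S\cup\{v\}))\big\}\Big].\tag{2}$$

Fix the live-edge graph and set
$$\phi(U)=W_v(U)+\mathbf 1[v\in U],\qquad \chi(U)=\beta_iW_v(U\cup R(\{v\})).$$
Up to constants, both $\chi$ and $\phi-\chi$ are additive with nonnegative coefficients. Hence $\min\{\phi,\chi\}=\chi+\min\{\phi-\chi,0\}$ is monotone and submodular. The integrand of (2) is this function at $U=\bigcup_{s\in S}R(\{s\})$, and this substitution preserves both properties. Summing (2) with weights $w_i$ proves the lemma. $\square$

**Sampling.** The number $F(V)$ is easy to compute, and $F(V)/n\le F^*\le\mathrm{OPT}$. Moreover, $F(S)$ is the mean of an efficiently samplable variable in $[0,F(V)]$: use (2) in LTR, and average out the $s_v$ in LDR. By Hoeffding's inequality, we can estimate $F(S)$ in polynomial time to within any inverse-polynomial multiple of $F^*$, with exponentially small failure probability.

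**Building blocks.** Our examples use a nonconstant $f$. Let $p$ be an index with $\Delta=f(p)-f(p+1)>0$. We take the first such index in the constructive scenario and the last in the destructive one.

- An *inert* voter ranks $c_\star$ first (constructive) or last (destructive), and has no transfers.
- A *voter of type $c$* has $c$ and $c_\star$ in positions $p$ and $p+1$ (constructive), or in the opposite order (destructive). Its only transfer of positive weight has $j=1$, weight $\Delta$, and opponent $c$. We write $\alpha$ for its rate, with $\alpha=1$ in ICM.
- A *follower* of $u$ has a single incoming edge, from $u$, of weight 1.

Isolated voters let us set the gaps $d_c$ to within $\Delta$. Take the $m$ cyclic shifts of a list in which $c$ directly follows $c_\star$, and swap these two in the shift where they occupy positions $p$ and $p+1$. This raises $c$ by $\Delta$ relative to every other opponent. Seeding an isolated voter or a follower adds at most $f(1)$ to $g$.

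An opponent is *far behind* if its gap exceeds $Bf(1)$ plus the weight of all transfers of non-isolated voters. It then has no effect on $\lambda$ for any feasible seed set.

## 4 Maximizing the Score: The Exact Ratio of Greedy

Let $q=1-1/B$, with the convention $0^0=1$, and define
$$\rho_B=\min_{k\in\{0,\dots,B\}}\frac{1-\frac kB\,q^k}{1+q^k}.$$
Thus $\rho_1=\rho_2=1/2$ and $\rho_3=7/15$. Let $\Omega\approx0.5671$ solve $\Omega e^\Omega=1$.

**Theorem 1.** *Consider LTR, LDR, or ICM, in either scenario, and run Greedy with exact values of $F$.*

*(a) On every instance, its output $S$ satisfies $M(S)\ge\rho_B\,\mathrm{OPT}$.*

*(b) Fix $B$, positive shift rates, and a nonconstant scoring rule with $m\ge3$ (constructive) or $m\ge4$ (destructive). For every $\varepsilon>0$ there is an acyclic instance on which $M(S)\le(\rho_B+\varepsilon)\mathrm{OPT}$, however ties are broken.*

*(c) $\rho_B\ge1-\Omega$ for all $B$, and $\rho_B\to1-\Omega$ as $B\to\infty$.*

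By Lemma 1, the margin suffers an extra loss only if $O$ still has a large marginal value at the end. In that case every greedy step must have gained a lot.

*Proof.* (a) If $F(O)=0$, then $\mathrm{OPT}=0$. Otherwise normalize $F(O)=1$ and let $a=F(O\mid S)\in[0,1]$. Let $S_h$ be the set after $h$ steps. By submodularity, step $h+1$ gains at least
$$\tfrac1BF(O\mid S_h)\ge\tfrac1B\max\{1-F(S_h),\,a\}.$$
Use the first bound for $k$ steps, as in [NWF78], and the second for the remaining steps. For every $k$ this gives
$$F(S)\ge L_k(a):=1-q^k+(1-k/B)\,a.$$

For $1\le k\le B$ we have
$$L_k(q^k)=1-\tfrac kBq^k,\qquad L_k(q^{k-1})=1-\tfrac{k-1}Bq^{k-1}.$$
So $L_k(a)\ge\rho_B(1+a)$ at both ends of $[q^k,q^{k-1}]$, and by linearity on the whole interval. For $a\le q^B$ we have $L_B(a)=1-q^B\ge\rho_B(1+a)$. Thus $F(S)\ge\rho_B(1+a)$ in all cases, and Lemma 1(b) applies.

(b) We adapt the geometric examples for greedy maximization; see [NWF78], and [STY20] for LTM. Let $k$ attain $\rho_B$. Then $q^k>0$, since $k=0$ when $B=1$. Let $N$ be a large multiple of $B^{B+1}$. Create inert nodes $o_1,\dots,o_B$ and $y_1,\dots,y_B$, with the following followers and edges:

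- each $o_j$ has $Nq^k/B$ followers;
- each $y_h$ has $n_h=Nq^{\min\{h-1,k\}}/B+2$ followers;
- for $h\le k$, every $o_j$ has an edge of weight $1/B$ to $y_h$.

In ICM, replace the last item by edges of probability 1 from $o_j$ to $Nq^{h-1}/B^2$ followers of $y_h$, using disjoint groups for different $j$. Each follower has type $c_1$ or $c_2$, specified below. The types do not affect $F$.

Measure values in units of $\alpha\Delta$. Suppose Greedy has chosen $y_1,\dots,y_{h-1}$, with $h\le k$. The marginal value of each $o_j$ is at most
$$\frac{Nq^k}B+\frac1B\sum_{h'=h}^kn_{h'}\le\frac{Nq^{h-1}}B+\frac{2(k-h+1)}B.$$
We may assume $k<B$. Indeed, the terms $k=B$ and $k=B-1$ of $\rho_B$ have the same numerator $1-q^B$, and the latter has the larger denominator. The displayed bound is then smaller than $n_h$. Later nodes $y_{h'}$ are also worth less than $n_h$, and followers and isolated voters are worth $O(1)$. So Greedy chooses $y_h$.

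After $k$ steps, each remaining $y_h$ is worth 2 more than each $o_j$. Hence $S=\{y_1,\dots,y_B\}$. With $O'=\{o_1,\dots,o_B\}$, we get
$$F(S)=N\big(1-\tfrac kBq^k\big)+O(1),\qquad F(O')=N+O(1).$$

In the constructive scenario, give type $c_1$ to the followers in the first item and type $c_2$ to the others. Put every opponent other than $c_1$ far behind. Then $\lambda=\ell_{c_1}$, so $\Lambda(S)=0$ and $\Lambda(O')=Nq^k$.

In the destructive scenario, give type $c_2$ to the followers of $y_{k+1},\dots,y_B$ and type $c_1$ to the others. Make $c_3$ the best opponent, set $d_{c_1}=\mathbf E[\ell_{c_1}(S)]+O(1)$, and put the remaining opponents far behind. The variable $\ell_{c_1}(S)$ is a scaled binomial, so $\Lambda(S)=O(\sqrt N)$. Also
$$\Lambda(O')\ge\mathbf E[\ell_{c_1}(O')]-d_{c_1}=Nq^k-O(1).$$

In both scenarios $M(S)/M(O')\le\rho_B+O(N^{-1/2})$.

(c) Put $\tau=k/B$. Since $q^k\le e^{-\tau}$,
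$$\frac{1-\tau q^k}{1+q^k}\ge1-\frac{1+\tau}{1+e^\tau}.$$
The derivative of the last fraction has the sign of $1-\tau e^\tau$. Its maximum is therefore at $\tau=\Omega$, where it equals $\Omega$. Taking $k/B\to\Omega$ gives the limit. $\square$

## 5 Approximating Margin of Victory

We now allow any score-only algorithm. By Lemma 1(a), an exact maximizer of $F$ has ratio $1/2$. Nothing better is possible.

**Theorem 2.** *Fix one of the three processes, a scenario, a budget, positive shift rates, and a nonconstant scoring rule with $m\ge3$. No score-only algorithm has expected ratio greater than $1/2$, even with unlimited time and on disjoint unions of stars.*

*Proof.* Take $K$ inert nodes with $N$ followers each. Choose $B$ of these stars uniformly at random. Give their followers type $c_1$ and all other followers type $c_2$. Add a fixed set of isolated voters that puts every opponent other than $c_1$ far behind, whichever stars are chosen.

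Then $\lambda=\ell_{c_1}$ and $\mathrm{OPT}\ge2\alpha\Delta BN$. The algorithm's view does not depend on the choice, so each center it selects belongs to a chosen star with probability $B/K$. Its expected value is at most $\alpha\Delta BN(1+B/K)+2Bf(1)$. Let $K$ and $N$ grow. $\square$

Maximizing $F$ exactly is NP-hard, but the ratio $1/2$ can still be approached efficiently. We need the following structure.

**Lemma 3.** *In LDR, in ICM, and in LTR on acyclic networks, there are jointly distributed random sets $R_i\subseteq V$ with the following property. For every $S$, the set of transfers that occur has the law of $\{i:R_i\cap S\ne\emptyset\}$.*

*Proof.* Let $i=(v,j)$. In LDR, let $R_i$ be the set of nodes that reach $v$ if $s_v\le\beta_i$, and let it be empty otherwise. In ICM, do the same with the condition $j=1$.

In acyclic LTR, use the live-edge graph and the variables $s_v$. If $v$ keeps an edge $(u,v)$ and $s_v\le\beta_i$, let $R_i$ be the set of nodes that reach $u$. Otherwise let it be empty. To compare the laws, reveal the nodes in topological order. Given the earlier nodes, $W=W_v(A)$ is determined. The event $t_v\le W$ has probability $W$, as does the event that $v$ keeps an edge from an active node. Given the former event, $t_v/W$ is uniform and plays the role of $s_v$. So the activation and the transfers of $v$ have the same conditional law in both descriptions. $\square$

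The values $F(S)$ and $M(S)$ depend only on these laws, so we compute them using the sets $R_i$. These are versions of the reverse reachable sets of [BBCL14]. Define
$$\theta(z)=\frac{1-e^{-z}}z=\int_0^1e^{-sz}\,ds,\qquad\psi(z)=\int_0^z\theta(y)\,dy.$$
For $x\in\mathbb R_{\ge0}^V$, let
$$z_i=\min\Big\{1,\sum_{s\in R_i}x_s\Big\},\qquad\Psi(x)=\mathbf E\Big[\sum_iw_i\,\psi(z_i)\Big].$$

**Algorithm 1** (parameter $0<\varepsilon<1$).

1. If $B\le\varepsilon^{-2}$, estimate $F$ on all feasible sets to within $\varepsilon F^*$ and return the best one.
2. Otherwise, maximize the concave function $\Psi$ over $\{x\ge0:\sum_sx_s\le B\}$ to within $\varepsilon^2F^*/n$.
3. Form $S$ by including each node $s$ independently with probability $1-e^{-x_s}$.
4. Return $S$ if $|S|\le B$, and a uniformly random $B$-subset of $S$ otherwise.

Step 3 is the Poisson rounding of [DRY11]. The function $\psi$ is chosen so that transfers which $O$ obtains, but $S$ is likely to miss, force a large score for $S$.

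**Theorem 3.** *Consider constructive control under any scoring rule in LDR, in ICM, or in LTR on acyclic networks. For fixed $\varepsilon$, Algorithm 1 is score-only, runs in polynomial time, and has expected value at least $(1/2-O(\varepsilon))\mathrm{OPT}$.*

The proof uses two elementary inequalities.

**Lemma 4.** *(a) For $z\in[0,1]$, $\ \theta(z)-\frac12\ge\max\{\frac13e^{-z},\,e^{-z}-\frac12\}$.*

*(b) For any finite family of numbers $u_c\in[0,1]$,*
$$\prod_c(1-u_c)+\sum_c\max\{\tfrac13u_c,\,u_c-\tfrac12\}\ge\tfrac12.$$

*Proof.* (a) The integral formula gives $\theta(z)\ge e^{-z}$ and $-\frac12\le\theta'(z)\le-\frac12e^{-z}$. So $\theta(z)-\frac13e^{-z}$ is decreasing. Its value at $1$ is $1-\frac4{3e}>\frac12$.

(b) Suppose some member, say $u_1$, is at least $2/3$. Then
$$\prod_c(1-u_c)\ge(1-u_1)\Big(1-\sum_{c\ne1}u_c\Big)\ge1-u_1-\tfrac13\sum_{c\ne1}u_c,$$
and the claim follows.

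Otherwise let $\sigma=\sum_cu_c$. Since $e^{-10/9}<1/3$, convexity gives $1-u\ge e^{-5u/3}$ on $[0,2/3]$. The left side of (b) is thus at least $e^{-5\sigma/3}+\sigma/3$. The minimum of this function is $(1+\ln5)/5>1/2$. $\square$

*Proof of Theorem 3.* The algorithm uses only the weights $w_i$ and the laws of the $R_i$, so it is score-only. Step 1 is correct by Lemma 1(a). Assume from now on that $B>\varepsilon^{-2}$.

*Running time.* Pick $i$ with probability proportional to $w_i\mathbf P(R_i\ne\emptyset)$, and sample $R_i$ conditioned on being nonempty. Both steps are immediate from the constructions in Lemma 3. Then $\Psi(x)/F(V)$ is the mean of $\psi(z_i)$, which lies in $[0,1]$ and is concave and 1-Lipschitz in $x$ for the $\ell_1$ norm.

By Hoeffding's inequality and a union bound over a grid, polynomially many samples approximate this mean uniformly to within $\varepsilon^2/(3n^2)$. Maximizing the sample mean to the same accuracy is a convex program, and it implements Step 2. A failure probability of $\varepsilon$ costs at most $\varepsilon\,\mathrm{OPT}$, so we condition on success.

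*The score.* Let $I=\{i:R_i\cap O\ne\emptyset\}$, $o_i=\mathbf 1[i\in I]$, and $\eta=\varepsilon/n$. Moving from $x$ to the feasible point $(1-\eta)x+\eta\mathbf 1_O$ replaces $z_i$ by at least $z_i+\eta(o_i-z_i)$. The function $\psi$ is increasing with $\psi''\ge-\frac12$, and $o_i=z_i=0$ when $R_i$ is empty. Near-optimality of $x$ therefore gives
$$\frac{\varepsilon^2F^*}n\ge\eta\,\mathbf E\Big[\sum_iw_i\theta(z_i)(o_i-z_i)\Big]-\frac{\eta^2}4F(V).$$
The set $S$ meets $R_i$ with probability at least $1-e^{-z_i}=z_i\theta(z_i)$. Using $F(V)\le nF^*$, we obtain
$$\mathbf E_S[F(S)]\ge\mathbf E\Big[\sum_{i\in I}w_i\theta(z_i)\Big]-2\varepsilon F^*.\tag{3}$$

*The best opponent.* We claim that, for every outcome of the sets $R_i$,
$$\mathbf E_S[\lambda(S)]+\sum_{i\in I}w_i\big(\theta(z_i)-\tfrac12\big)\ge\tfrac12\lambda(O).\tag{4}$$
All terms on the left are nonnegative, so we may assume $a=\lambda(O)>0$.

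Let $I_c=\{i\in I:c(i)=c\}$. Since $\ell_c(O)\ge a-d_c$, there are numbers $0\le\mu_i\le w_i/a$ with
$$\sum_{i\in I_c}\mu_i=\max\{0,\,1-d_c/a\}\le1\quad\text{for every opponent }c.$$
Define
$$Y_c=1-\sum_{i\in I_c}\mu_i\mathbf 1[R_i\cap S=\emptyset],\qquad u_c=\sum_{i\in I_c}\mu_ie^{-z_i}.$$
Each $Y_c$ lies in $[0,1]$, is nondecreasing in $S$, and has mean at least $1-u_c$. By the choice of the $\mu_i$, we also have $d_c+\ell_c(S)\ge aY_c$. Hence $\lambda(S)\ge a\min_cY_c\ge a\prod_cY_c$, and Harris's inequality gives
$$\mathbf E_S[\lambda(S)]\ge a\prod_c(1-u_c).$$
By Lemma 4(a) and $\sum_{i\in I_c}\mu_i\le1$,
$$\sum_{i\in I_c}w_i\big(\theta(z_i)-\tfrac12\big)\ge a\sum_{i\in I_c}\mu_i\big(\theta(z_i)-\tfrac12\big)\ge a\max\{\tfrac13u_c,\,u_c-\tfrac12\}.$$
Lemma 4(b) now proves (4).

Average (4) over the sets $R_i$ and add (3). Since $\mathbf E[\sum_{i\in I}w_i]=F(O)$,
$$\mathbf E_S[M(S)]\ge\tfrac12\mathrm{OPT}-2\varepsilon F^*.$$

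*The budget.* Suppose $|S|>B$, and let $S'$ be the returned subset. Subsampling gives $F^*\ge\mathbf E[F(S')]\ge\frac B{|S|}F(S)$. By Lemma 1(a), Step 4 loses on average at most
$$2\big(1-B/|S|\big)F(S)\le2\,(|S|-B)\,F^*/B.$$
The mean and the variance of $|S|$ are at most $B$. The overall expected loss is thus at most $2F^*/\sqrt B\le2\varepsilon F^*$. $\square$

## 6 Destructive Election Control

For destructive control in LTR and ICM, knowing how voters rank the opponents does not improve the best polynomial-time ratio, unless $\mathit{NP}=\mathit{RP}$. The algorithm is the non-oblivious local search of Filmus and Ward [FW14]. We follow their analysis, but keep track of the term $F(O\cup S)$ that Lemma 1 requires.

**Theorem 4.** *For LTR, LDR, and ICM, on every network and in both scenarios, a randomized polynomial-time score-only algorithm has ratio $\frac{e-1}{e+1}-2\varepsilon$ with high probability.*

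*Proof.* Let $S_\tau$ keep each element of $S$ independently with probability $\tau$. For $s\notin T$, define
$$\Phi(S)=\int_0^1\frac{e^{\tau-1}}\tau\,\mathbf E[F(S_\tau)]\,d\tau,\qquad D(s,T)=\int_0^1e^{\tau-1}\,\mathbf E[F(\{s\}\mid T_\tau)]\,d\tau.$$
Then $D(s,T)=\Phi(T\cup\{s\})-\Phi(T)$. This quantity lies in $[0,F^*]$, is nonincreasing in $T$, and can be estimated by sampling.

Let $\eta=\varepsilon F(V)/(nB)$, and estimate values of $D$ to within $\eta/8$. Start from any $B$ nodes, and exchange one node whenever the estimated increase of $\Phi$ exceeds $\eta/2$. Each exchange gains at least $\eta/4$, and $\Phi\le BF^*$, so there are polynomially many exchanges.

At the end, for all $s\in S$ and $o\notin S$,
$$D(o,S)\le D(o,S\setminus\{s\})\le D(s,S\setminus\{s\})+\eta.$$
Match $O\setminus S$ with $S\setminus O$, sum these inequalities, and add the terms of $O\cap S$ to both sides:
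$$\sum_{o\in O}D(o,S\setminus\{o\})\le\sum_{s\in S}D(s,S\setminus\{s\})+\varepsilon F^*.$$

Put $h(\tau)=\mathbf E[F(S_\tau)]$. The sum on the right equals $\int_0^1e^{\tau-1}h'(\tau)\,d\tau$. By submodularity, the sum on the left is at least $\int_0^1e^{\tau-1}\big(\mathbf E[F(O\cup S_\tau)]-h(\tau)\big)\,d\tau$. Since $\int_0^1e^{\tau-1}(h+h')\,d\tau=F(S)$, subsampling gives
$$\begin{aligned}F(S)+\varepsilon F^*&\ge\int_0^1e^{\tau-1}\big((1-\tau)F(O)+\tau F(O\cup S)\big)\,d\tau\\&=\big(1-\tfrac2e\big)F(O)+\tfrac1eF(O\cup S)\\&\ge\tfrac12\big(1-\tfrac1e\big)\big(F(O)+F(O\cup S)\big).\end{aligned}$$
The last step uses $F(O\cup S)\ge F(O)$ and $\frac1e\ge1-\frac2e$. Substituting $F(O\cup S)=F(S)+F(O\mid S)$ yields
$$F(S)\ge\tfrac{e-1}{e+1}\big(F(O)+F(O\mid S)\big)-2\varepsilon F^*.$$
Lemma 1(b) completes the proof. $\square$

For the lower bound we use the two-node cycle in (1). It makes a voter respond almost equally to one active source and to many, so LTR can express coverage.

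**Theorem 5.** *Fix $\varepsilon>0$ and a nonconstant scoring rule with $m\ge3$. Consider ICM, or LTR with the shift rate as part of the input. Unless $\mathit P=\mathit{NP}$, no deterministic polynomial-time algorithm*

*(a) approximates destructive control within $\frac{e-1}{e+1}+\varepsilon$;*

*(b) approximates the maximum of $F$ within $1-1/e+\varepsilon$; or*

*(c) is score-only and approximates constructive control within $\frac{e-1}{e+1}+\varepsilon$.*

*Parts (a) and (b) extend to randomized algorithms unless $\mathit{NP}=\mathit{RP}$.*

For ICM, part (b) is already known [KKT15].

*Proof.* Let $\kappa=1-1/e$ and fix a small rational $\delta\le1/10$. Take a coverage instance with $K$ sets, $N$ elements, and budget $B$. Create an inert node for each set, and $L$ voters of type $c_1$ for each element.

In LTR, let $\alpha=\delta/K$. Give each element voter $v$ its own inert partner $v'$, with $b_{vv'}=1$ and $b_{v'v}=1/2$. Add an edge of weight $\alpha/2$ to $v$ from every set containing its element. Then $W_v(V)\le(1+\delta)/2$. Put $T=\Delta LN\alpha/2$.

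Suppose neither $v$ nor $v'$ is a seed. If no seeded set contains the element, then $v$ keeps its list. If some seeded set does, then $v$ changes its list whenever $t_v\le\alpha/2$, as in (1), and only if $t_v\le\alpha(1+\delta)/2$. These events are independent for different element voters.

In ICM, omit the partners, give the edges probability 1, and put $T=\Delta LN$. In both models, choose a polynomially bounded $L$ with $T\ge Bf(1)/\delta^2$.

Call a feasible seed set *poor* if its set nodes cover at most a fraction $\kappa+\delta$ of the elements. For a poor set $S$, let $Z$ be the weight transferred at element voters that are not seeds and have no seeded partner. Then
$$\mathbf E[Z]\le(1+\delta)(\kappa+\delta)T\le(\kappa+2\delta)T,\qquad\operatorname{Var}Z\le\Delta\,\mathbf E[Z]\le\delta^2T^2.$$
All other voters transfer at most $Bf(1)\le\delta^2T$ in total. Thus $F(S)\le(\kappa+3\delta)T$, while a full cover $O'$ has $F(O')\ge T$. This is the gap for (b).

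For (a), make $c_2$ the best opponent and set $d_{c_1}\in[(\kappa+2\delta)T,(\kappa+3\delta)T]$. A poor set satisfies
$$M(S)\le\mathbf E[Z]+\mathbf E[\max\{Z-d_{c_1},0\}]+2\delta^2T\le(\kappa+4\delta)T.$$
A full cover satisfies $M(O')\ge2F(O')-d_{c_1}\ge(2-\kappa-3\delta)T$.

For (c), add isolated voters that put every opponent other than $c_1$ far behind, for any assignment of the types $c_1,c_2$ to the element voters. The output $S$ of a deterministic score-only algorithm does not depend on this assignment. If $S$ is poor, give type $c_1$ exactly to the voters of the elements that $S$ leaves uncovered. Then $\lambda(S)\le Bf(1)$, so $M(S)\le(\kappa+4\delta)T$. A full cover has $M(O')\ge T+(1-\kappa-\delta)T$.

Since $\kappa/(2-\kappa)=\frac{e-1}{e+1}$, for small $\delta$ each algorithm in the statement must return a set that is not poor whenever a full cover exists. This can be checked in polynomial time, and it decides the coverage instance.

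In (a) and (b), a randomized algorithm with the stated expected ratio exceeds the threshold by $\varepsilon/2$ with probability at least $\varepsilon/2$. This gives a test with one-sided error. $\square$

## 7 Discussion of Results

The table collects the worst-case ratios, omitting $\varepsilon$.

| | Constructive | Destructive |
|---|---|---|
| Guarantee in [WV18, CCDP19] | $0.211$ | $0.316$ |
| Greedy, exact infimum over budgets | $1-\Omega\approx0.433$ | $1-\Omega\approx0.433$ |
| Best polynomial-time score-only algorithm | $1/2$ (acyclic LTR, LDR, ICM) | $\frac{e-1}{e+1}\approx0.462$ (LTR, ICM; if $\mathit{NP}\ne\mathit{RP}$) |
| Best score-only algorithm, unlimited time | $1/2$ | $1/2$ |

The earlier guarantees suggested that Greedy does better in the destructive scenario. Its worst case is in fact the same in both. In ICM the destructive problem is strictly harder to approximate than the constructive one, unless $\mathit{NP}=\mathit{RP}$. Theorems 3 and 5(c) also show that, in ICM, an efficient score-only attacker must randomize to approach $1/2$, unless $\mathit P=\mathit{NP}$.

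## 8 Conclusion and Future Work

We found the exact ratio of Greedy, the limit of score-only algorithms, and the approximation threshold of destructive control in LTR and ICM.

Three questions are not settled here. For constructive control in LTR with cycles, our bounds on efficient score-only algorithms leave a gap between $\frac{e-1}{e+1}$ and $1/2$. Our hardness proof does not cover LDR, acyclic LTR, or shift rates fixed in advance. Finally, the barrier of $1/2$ does not apply to constructive algorithms that read the full preference lists.

## References

[ACCD19] M. Abouei Mehrizi, F. Corò, E. Cruciani, G. D'Angelo. Election control through social influence with unknown preferences. arXiv:1905.04694.

[AD20] M. Abouei Mehrizi, G. D'Angelo. Multi-winner election control via social influence. arXiv:2005.04037.

[BBCL14] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

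[CCDP19] F. Corò, E. Cruciani, G. D'Angelo, S. Ponziani. Exploiting social influence to control elections based on scoring rules. IJCAI 2019; arXiv:1902.07454.

[CCDP22] F. Corò, E. Cruciani, G. D'Angelo, S. Ponziani. Exploiting social influence to control elections based on positional scoring rules. *Information and Computation*, 2022.

[CFGL19] M. Castiglioni, D. Ferraioli, N. Gatti, G. Landriani. Election manipulation on social networks: seeding, edge removal, edge addition. arXiv:1911.06198.

[DRY11] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC 2011.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4), 1998.

[FMV11] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40(4), 2011.

[FW14] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing* 43(2), 2014.

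[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

[KKT15] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *Theory of Computing* 11, 2015.

[LT26] P. Liu, B. Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585.

[NWF78] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

[ST20] G. Schoenebeck, B. Tao. Influence maximization on undirected graphs: toward closing the (1−1/e) gap. *ACM Transactions on Economics and Computation* 8(4), 2020.

[STY20] G. Schoenebeck, B. Tao, F.-Y. Yu. Limitations of greed: influence maximization in undirected networks re-visited. arXiv:2002.11679.

[WV18] B. Wilder, Y. Vorobeychik. Controlling elections through social influence. AAMAS 2018; arXiv:1711.08615.
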